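\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\VC}{\text{VC}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{Nearly tight bounds for sample compression by voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moran and Yehudayoff (2015) showed that if a class has VC dimension $d$ and dual
VC dimension $d^*$, then every sample is recovered by a majority vote of $O(d^*)$
concepts, each computed from $O(d)$ examples. We show that this is optimal up to
factors of $\log d^*$. For essentially all possible values of $d$ and $d^*$, we
construct a class for which concepts computed from $s \geq d$ examples can recover
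all samples only if $\Omega(d d^*/(s \log^2 d^*))$ of them vote. This holds for every
way of computing the concepts, with arbitrary weights and any finite amount of side
information. In particular, proper compression requires $\Omega(d d^*/\log^2 d^*)$
examples. The proof modifies a recursive construction of Hanneke and Shaeiri, using
a ballot condition that makes its dual VC dimension nearly linear in the number of
rounds.
\end{abstract}

\section{Introduction}

Majority votes are a basic tool for turning learning into compression.
One runs a learner on several small parts of a sample, and lets the resulting
hypotheses vote. The cost of doing so is governed by two numbers: how many
examples each voter reads, and how many voters there are.

Moran and Yehudayoff~\cite{MY} bounded the first number using the VC dimension,
and the second using the dual VC dimension. Their argument works for any proper
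PAC learner with optimal sample complexity. This text asks whether a learner that
is designed for the purpose can do substantially better, and shows that it cannot.

\subsection{Dimensions}

We first fix terminology. Let $C \subseteq \{0,1\}^X$ be a concept class over a
finite or countable domain. A set $Y \subseteq X$ is shattered if all its labelings
are restrictions of concepts in $C$, and $\VC(C)$ is the largest size of a shattered
set. The dual class $C^*$ consists of the functions $c \mapsto c(x)$ for $x \in X$.
A sample is a pair $(Y,y)$, where $Y$ is a finite multiset of points and $y = c|_Y$
for some $c \in C$. We write $L_C(k)$ for the set of samples of size at most $k$.
Logarithms have base $2$, and all implicit constants are absolute.

Each of the two dimensions is at most exponential in the other.

\begin{claim}[Dual VC dimension \cite{Assouad}]
\label{clm:assouad}
For every class $C$ of finite VC dimension, $\VC(C^*) < 2^{\VC(C)+1}$.
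\end{claim}

\subsection{Compression by voting}

A sample compression scheme~\cite{LW} with kernel size $k$ replaces a sample
$(Y,y)$ by at most $k$ of its examples and an element of a fixed finite set, called
the side information. From these it reconstructs a function that agrees with $y$ on
$Y$. The scheme is proper if this function always belongs to $C$.

\paragraph{Definition.}
Let $I$ be a finite set, and let
$$H : L_C(s) \times I \to C$$
be an arbitrary map. A {\em vote} for a sample $(Y,y)$ consists of sets
$Z_1,\ldots,Z_T \subseteq Y$ of size at most $s$, elements $i_1,\ldots,i_T \in I$,
and a probability distribution $p$ on $[T]$, so that the {\em voters}
$c_t = H((Z_t,y|_{Z_t}),i_t)$ satisfy
$$p(\{t : c_t(x) = y(x)\}) \geq 1/2 \quad \text{for every } x \in Y .$$
If every sample has a vote, then $H$ is a {\em voting scheme} with voter size $s$.
The definition is generous: ties count as correct, and there is no charge for the
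weights or for the size of $I$.

\paragraph{Motivation and background.}
Boosting~\cite{Freund} yields voting schemes in which the number of voters is
logarithmic in the size of the sample. The main step in~\cite{MY} removes the
dependence on the sample.

\begin{theorem}[Voting; Claim 3.1 in \cite{MY}]
\label{thm:MY}
If $\VC(C) \leq d$ and $\VC(C^*) \leq d^*$, with $d,d^* \geq 1$, then $C$ has a
voting scheme with voter size $O(d)$ in which every sample has a vote with $O(d^*)$
voters. In particular, $\sum_t |Z_t| = O(d d^*)$.
\end{theorem}

Together with Claim~\ref{clm:assouad}, this gave the first compression schemes whose
size depends only on $d$. The factor $d^*$ comes from sparsifying a mixed strategy in
a zero-sum game. It is easy to find games in which this step loses nothing, but they
say little about compression, since the game depends on the learner.

For example, let $X$ consist of the sets of at most $r$ positive integers, and let the
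concept $c_v$ indicate whether a set contains $v$. Any $r$ of these concepts err
together on some point labeled zero, which suggests that more than $r$ voters are
needed. Yet in a sample labeled by zeros, the least integer that is in no sample point
is either $1$ or the successor of an element of a sample point. One example and
$O(\log r)$ bits therefore specify a consistent concept. A lower bound has to exclude
all encodings of this kind.

\paragraph{Previous bounds.}
Cai et al.~\cite{Cai} constructed compression schemes of size $O(d^2 \log^2 d)$, and
the bound was later reduced to $O(d^2)$ (see the account in~\cite{HS}). The
reconstruction in~\cite{Cai} is again a weighted vote of concepts from $C$, but the
voters share their examples and there may be exponentially many of them.
Chernikov~\cite{Chernikov} showed that a single voter suffices if it reads $2^{O(d)}$
examples; that is, proper schemes of this size always exist.

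The closest work to ours is by Hanneke and Shaeiri~\cite{HS}. They proved that proper
schemes may need kernel size $2^{\Omega(d)}$, with any finite side information. Their
theorem concerns one voter and is stated in terms of $d$ alone, so it determines the
kernel size up to a constant power. In a different direction, Chase et
al.~\cite{Chase} showed that the dual VC dimension obstructs compression by embedding
into extremal classes.

\subsection{Our contribution}

Our main theorem says that a scheme with few voters pays for the product of the two
dimensions. Throughout, $\gamma>0$ is a small absolute constant. Call a pair of
integers $(d,d^*)$ {\em admissible} if both are larger than a suitable absolute
constant and
$$d^* \leq 2^{\gamma d} \quad \text{and} \quad d \leq 2^{\gamma d^*}.$$
Up to the value of $\gamma$, this is the range that Claim~\ref{clm:assouad} allows.

\begin{theorem}[Compression with few voters]
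\label{thm:few}
For every admissible $(d,d^*)$ there is a class $C$ with $\VC(C) \leq d$ and
$\VC(C^*) \leq d^*$ so that the following holds. If a compression scheme for $C$ has
kernel size $k$, and each of its reconstructions is a weighted majority vote of at
most $T$ concepts from $C$, then
$$(k+d) \cdot T \geq \gamma \, \frac{d d^*}{\log^2 d^*} .$$
\end{theorem}

For $T=1$ we get that proper compression needs $\Omega(d d^*/\log^2 d^*)$ examples.
When $d^*$ is exponential in $d$ this recovers the bound of~\cite{HS}. It also applies
to classes with a small dual: for $d^*=d$ it is nearly quadratic. At the other end, a
scheme with $k = O(d)$ must use $\Omega(d^*/\log^2 d^*)$ voters.

The bound holds even when different voters read different examples.

\begin{theorem}[Tradeoff]
\label{thm:tradeoff}
For every admissible $(d,d^*)$ there is a class $C$ over a countable domain, with
$\VC(C) \leq d$ and $\VC(C^*) \leq d^*$, so that the following holds. Let
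$d \leq s \leq \gamma d d^*/\log^2 d^*$. For every voting scheme for $C$ with voter
size $s$, there is a sample all of whose votes satisfy
$$T \geq \gamma \, \frac{d d^*}{s \log^2 d^*}
\qquad \text{and} \qquad
\sum_{t \in [T]} |Z_t| \geq \gamma \, \frac{d^2 d^*}{s \log^3 d^*} .$$
\end{theorem}

For $s = O(d)$ these bounds are $\Omega(d^*/\log^2 d^*)$ and
$\Omega(d d^*/\log^3 d^*)$. Thus both the number of voters and the total number of
examples they read in Theorem~\ref{thm:MY} are optimal, up to factors of $\log d^*$.

To deduce Theorem~\ref{thm:few}, take $s = k+d$, let every voter read the whole
kernel, and add the index of the voter to the side information. If $s$ exceeds the
range of Theorem~\ref{thm:tradeoff}, there is nothing to prove.

Both theorems require the voters to belong to $C$, and the sum above counts an
example once for every voter that reads it. They give no lower bound for unrestricted
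compression schemes.

\paragraph{Proof background and overview.}
Hanneke and Shaeiri construct, in $K$ rounds, a random partition of all concepts but
one, so that $\Omega(K)$ parts are needed in order to guess the missing concept. Each
round appends a secret word to the missing concept. For every set of at most $K$
existing parts, the word has a letter that these parts do not reveal. The number of
parts does not depend on the size of the alphabet, so a union bound excludes all
encodings. We use their recursion and this union bound, their Lemma~\ref{lem:hide}
below, and a variant of their proof that the VC dimension is $O(\log K)$.

To defeat $W$ voters, we let a sample point be a union of $W$ parts. A voter then
needs about $K/W$ examples to find the missing concept, and any $W$ voters that fail
to find it err on a common point. Independent copies of the construction supply the
factor $d$. This matches Theorem~\ref{thm:MY} only if the unions have dual VC
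dimension about $K$, and achieving that is our main task.

The difficulty is that a single part may behave like a union of $K$ older parts, one
of which behaves like a union of $K$ parts that are older still, and so on. Counting
along this chain gives about $K^2$ degrees of freedom. We therefore keep only the
letters whose sets obey a ballot condition: for every $\ell$, at most $\ell$ of their
parts were created in the last $\ell$ rounds. A first passage argument shows that the
missing concept is still hidden. An amortized count then shows that the whole chain
involves only $O(K)$ relevant parts.

\section{Preliminaries}

\paragraph{Traces and cells.}
The {\em trace} of a set $A$ on a set $F$ is $A \cap F$. Sets $A_1,\ldots,A_n$ split
their ground set into {\em cells}; two elements are in the same cell if they have the
same pattern of membership in $A_1,\ldots,A_n$.

\begin{lemma}[Sauer \cite{Sauer}]
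\label{lem:sauer}
A family of sets of VC dimension at most $d$ has at most $(n+1)^d$ traces on a set of
size at most $n$.
\end{lemma}

\paragraph{Hiding a point.}
The next lemma splits the complement of a point into three simple sets, none of which
says much about the color of the point. The construction and item~3 are due to Hanneke
and Shaeiri~\cite[Lemma 3]{HS}. We include the proof for completeness.

\begin{lemma}[Hiding a point \cite{HS}]
\label{lem:hide}
Let $G$ be a nonempty finite set. There are a finite set $V$ whose elements are
colored by $G$, a family $\cP$ of subsets of $V$, and distributions
$\pi_1,\pi_2,\pi_3$ on $\cP$, as well as a random partition
$(P_0,P_1,P_2,P_3)$ of $V$ into members of $\cP$ for each $g \in G$, so that:
\begin{enumerate}
\item $\cP$ has at most $2(n+1)^2$ traces on any $n$ elements, and any $n$ members of
$\cP$ split $V$ into at most $(n+1)^7$ cells.
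\item In the partition for $g$, the set $P_0$ consists of one element, of color $g$.
\item In the partition for $g$, $\Pr[P_\alpha = P] \leq 2 \pi_\alpha(P)$ for all
$\alpha \in \{1,2,3\}$ and $P \in \cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $G$ with $\mathbb{Z}_L$, and let $V = [L] \times G^{L+1}$. For $u,v \in G^L$
and $i \in [L]$, let
$$e_i = (i,v_1,\ldots,v_i,u_i,\ldots,u_L) \in V,$$
and give it the color $v_i+u_i$. A segment is a set $\{e_i : i \in J\}$, for some
$u,v$ and a possibly empty interval $J$. Let $\cP$ consist of the segments and their
complements. If $i<i'<i''$, then $e_i$ and $e_{i''}$ determine $e_{i'}$, and every
segment that contains both of them contains $e_{i'}$. So the segments have VC
dimension at most $2$, and dual VC dimension at most $7$ by Claim~\ref{clm:assouad}.
Item~1 follows from Lemma~\ref{lem:sauer}.

Choose $u,v \in G^L$ and $r \in [L]$ uniformly and independently. Let
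$P_0 = \{e_r\}$, $P_1 = \{e_i : i<r\}$, $P_2 = \{e_i : i>r\}$, and let $P_3$ be the
rest of $V$. Let $\pi_\alpha$ be the distribution of $P_\alpha$. The partition for $g$
is obtained by conditioning on the event $E$ that $r$ is the least $i$ with
$v_i+u_i=g$. This gives item~2. We have $\Pr[E] = (1-(1-1/L)^L)/L \geq 1/(2L)$. Given
$r$, the set $P_1$ does not depend on $v_r$ and the set $P_2$ does not depend on
$u_r$. The set $P_3$ does not depend on $r$. Hence $\Pr[E \mid P_\alpha] \leq 1/L$ for
$\alpha = 1,2,3$, and item~3 follows from Bayes' rule.
\end{proof}

\section{A class that needs many voters}

We begin by describing the random object behind the hard samples. It is a partition
of a finite set, with one element left out. The elements will be concepts, the one
left out will be the target, and unions of parts will be points of the domain. Parts
may be empty. An {\em outcome} is a value that the random partition takes with
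positive probability.

\begin{lemma}[Random partitions]
\label{lem:main}
Let $K,q \geq 2$ be integers. There are a finite set $\Omega$, a uniformly random
$w \in \Omega$, and a random partition $(R_\lambda)_{\lambda \in \Lambda}$ of
$\Omega - \{w\}$, where the finite index set $\Lambda$ depends only on $K$, so that
the following holds. Let $\cA$ be the family of all unions of at most $K$ parts of a
single outcome, and let $n \geq 1$.
\begin{enumerate}
\item For every fixed $\sigma \subseteq \Lambda$ with $|\sigma| < K/2$, every function
of $(R_\lambda)_{\lambda \in \sigma}$ equals $w$ with probability at most $2^K/q$.
\item There is $\lambda_0 \in \Lambda$ so that $\Pr[h \in R_{\lambda_0}] \geq 1-1/q$
for every $h \in \Omega$.
\item Any $n$ members of $\cA$ split $\Omega$ into at most $(nK)^{O(1)} 2^{n/2}$ cells.
\item $\cA$ has at most $(nK)^{O(K)}$ traces on any set of at most $n$ elements.
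\end{enumerate}
\end{lemma}

The lemma is proved in Section~\ref{sec:partition}.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $\eta>0$ be a small absolute constant, let $\gamma = \eta^3/256$, and put
$$K = \lfloor \eta d^*/\log d^* \rfloor \quad \text{and} \quad
m = \lfloor \eta d/\log d^* \rfloor .$$
By admissibility, $K \geq 2$ and $m \geq 1$.

\paragraph{The class.}
For each $q \geq 2$, take $\Omega_q$ and $\cA_q$ from Lemma~\ref{lem:main}. The domain
is the disjoint union of the sets $X_q = [m] \times \cA_q$. We refer to
$\{l\} \times \cA_q$ as block $l$. A tuple $(h_1,\ldots,h_m) \in \Omega_q^m$ defines a
concept: it labels $(l,A) \in X_q$ by $1$ if and only if $h_l \in A$, and it labels
all points outside $X_q$ by $1$. Let $C_q$ be the set of these concepts, and let
$C = \bigcup_q C_q$. Every element of $\Omega_q$ is left out by some outcome, so
different tuples define different concepts.

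\paragraph{Dimensions.}
By item~3, the class $C_q$ shatters at most $O(\log K)$ points in each block. A set
that is shattered by $C$ is labeled zero by some concept, so it lies in one $X_q$.
Concepts outside $C_q$ label it by ones, so after removing one point it is shattered
by $C_q$. For small $\eta$, therefore,
$$\VC(C) \leq 1 + O(m \log K) \leq d .$$
Similarly, a set of $d^*$ concepts that is shattered by $C^*$ lies in one $C_q$. By
item~4, the number of labelings that $C^*$ induces on it is at most
$$1 + m (d^* K)^{O(K)} \leq 1 + 2^{\gamma d^*} \cdot 2^{O(\eta d^*)} < 2^{d^*}.$$
So there is no such set, and $\VC(C^*) \leq d^*$.

\paragraph{The sample.}
Let $H : L_C(s) \times I \to C$ be a voting scheme, and let
$$W = \lfloor mK/(8s) \rfloor .$$
The assumptions on $s$ give $1 \leq W \leq K$. For a large $q$, draw $m$ independent
copies $(R^l_\lambda)_{\lambda \in \Lambda}$ of the random partition, and let $w_l$ be
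the element left out of copy $l$. Let $Y$ be the set of all points
$$\Big(l, \bigcup_{\lambda \in \tau} R^l_\lambda\Big), \qquad
l \in [m], \ \tau \subseteq \Lambda, \ |\tau| \leq W ,$$
and label them by zeros. The concept $(w_1,\ldots,w_m)$ is consistent with these
labels.

Every voter for this sample is specified by a set of at most $s$ pairs $(l,\tau)$, one
for each example it reads, and an element of $I$. The number of such specifications
does not depend on $q$. Fix one of them, and a block $l$. Say that the voter is
{\em informed} about block $l$ if at least $K/(2W)$ of its pairs belong to this block.

If the voter is not informed, then it is determined by the other copies and by fewer
than $K/2$ fixed parts of copy $l$. By item~1, the probability that it is in $C_q$ and
has $l$'th coordinate $w_l$ is at most $2^K/q$. If it has no pair in block $l$, then it
is independent of copy $l$. By item~2, the probability that it is in $C_q$ and has
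$l$'th coordinate outside $R^l_{\lambda_0}$ is at most $1/q$.

By the union bound, for large enough $q$ we can fix the copies so that every voter
$(h_1,\ldots,h_m) \in C_q$ and every $l$ satisfy:
\begin{enumerate}[(i)]
\item If the voter is not informed about block $l$, then $h_l$ lies in some part
$R^l_\lambda$.
\item If the voter reads no example from block $l$, then $h_l \in R^l_{\lambda_0}$.
\end{enumerate}
Voters outside $C_q$ err on all of $Y$.

\paragraph{Counting voters.}
Consider a vote for this sample. Each voter is informed about at most
$2Ws/K \leq m/4$ blocks. By Markov's inequality, there are at least $m/2$ blocks in
which the informed voters have total weight less than $1/2$. Let $l$ be such a block.

We claim that at least $W$ voters read an example from block $l$. Otherwise, by (i)
and (ii), the $l$'th coordinates of all uninformed voters in $C_q$ are covered by
$R^l_{\lambda_0}$ and at most $W-1$ further parts. The union of these parts gives a
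point of $Y$ on which all uninformed voters err. Their weight is more than $1/2$, a
contradiction.

Thus $T \geq W$ and $\sum_t |Z_t| \geq mW/2$. The theorem follows, since
$W \geq mK/(16s)$, $m \geq \eta d/(2\log d^*)$ and $K \geq \eta d^*/(2 \log d^*)$.
\end{proof}

\section{The random partition}
\label{sec:partition}

This section proves Lemma~\ref{lem:main}. The construction is that of~\cite{HS},
written in terms of sets, with condition (b) below replacing their bound on the size
of a key.

\paragraph{Construction.}
After round $j$ we have a finite set $\Omega_j$, a set $\Lambda_j$ of {\em slots}, a
random element of $\Omega_j$ called the target, and a random partition of the other
elements, with one part in each slot. A slot in $\Lambda_i - \Lambda_{i-1}$ is
{\em born} in round $i$. Initially $\Omega_0$ is a single point and $\Lambda_0$ is
empty.

We describe round $j \in [K]$. Apply Lemma~\ref{lem:hide} with $G$ the family of all
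subsets of $\Omega_{j-1}$, and obtain $V$ and $\cP$. A {\em name} is a pair
$f = (\lambda,e) \in \Lambda_{j-1} \times V$. Its slot is $\lambda$, and we write
$\bar f \subseteq \Omega_{j-1}$ for the color of $e$. A set $S$ of names is a
{\em key} if:
\begin{enumerate}[(a)]
\item Its names have distinct slots, and there is an outcome of round $j-1$ in which,
for every $f \in S$, the part in the slot of $f$ is $\bar f$.
\item For every $i \in [j]$, at most $j-i$ of its names have slots born in round $i$
or later.
\end{enumerate}
The empty set is a key, and subsets of keys are keys. By (b), a key has fewer than $K$
names. By (a), the sets $\bar f$ for the names $f$ in a key are pairwise disjoint.

A {\em word} $z$ assigns a letter $z_S \in [q]$ to every key $S$. Let $\Omega_j$ be the
set of pairs $(h,z)$, with $h \in \Omega_{j-1}$ and $z$ a word. For a name $f$, write
$z \sim_f z'$ if $z_S = z'_S$ for all keys $S$ that do not contain $f$. This is an
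equivalence relation. Define the box
$$B(f,z) = \bar f \times \{z' : z' \sim_f z\} \subseteq \Omega_j .$$
For two words $z \neq a$, let $N(z,a)$ be the intersection of the keys on which they
differ. It is a key, and $f \in N(z,a)$ if and only if $z \sim_f a$. At most one
$f \in N(z,a)$ has $h \in \bar f$. If there is one, it is the {\em candidate} of
$(h,z)$ with respect to $a$. In other words, for $z \neq a$,
\begin{equation}
\label{eqn:cand}
f \text{ is the candidate of } (h,z) \text{ with respect to } a
\iff (h,z) \in B(f,a).
\end{equation}

Now draw the target $w$ and the partition $(R_\lambda)$ of round $j-1$. For each
$\lambda \in \Lambda_{j-1}$, independently draw the partition
$(P_{\lambda,0},\ldots,P_{\lambda,3})$ of Lemma~\ref{lem:hide} for the color
$R_\lambda$. Let $f_\lambda$ be the unique name in $\{\lambda\} \times P_{\lambda,0}$,
so that $\bar f_\lambda = R_\lambda$. Finally, draw an independent uniform word $a$.
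The new target is $(w,a)$, and the new parts are as follows, with candidates taken
with respect to $a$.
\begin{itemize}
\item Each slot $\lambda \in \Lambda_{j-1}$ gets the part $B(f_\lambda,a)$.
\item For $\lambda \in \Lambda_{j-1}$ and $\alpha \in \{1,2,3\}$, a new slot
$(j,\lambda,\alpha)$ gets all $(h,z)$ with $z \neq a$ whose candidate is in
$\{\lambda\} \times P_{\lambda,\alpha}$.
\item A new {\em default} slot gets all $(h,z)$ with $z \neq a$ that have no candidate.
\end{itemize}
An element $(h,a)$ lies in the slot that held $h$, unless $h=w$, and in no other slot.
By~\eqref{eqn:cand}, an element $(h,z)$ with $z \neq a$ lies in slot
$\lambda \in \Lambda_{j-1}$ exactly when its candidate is in
$\{\lambda\} \times P_{\lambda,0}$. So we have a partition of $\Omega_j - \{(w,a)\}$.

Let $\Omega = \Omega_K$ and $\Lambda = \Lambda_K$. The target is uniform, and the
slots do not depend on $q$. Item~2 holds for the default slot of round $K$, because
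$z_\emptyset \neq a_\emptyset$ implies that $N(z,a)$ is empty.

\paragraph{Hiding the target.}
We follow a set of slots back through the rounds, and find a round in which its names
form a key.

\begin{proof}[Proof of item 1]
For $\sigma \subseteq \Lambda_j$, let $p_j(\sigma)$ be the largest probability of
guessing the target of round $j$ from the parts in the slots of $\sigma$. Independent
randomness does not help the guesser. Let $b$ be the number of slots in $\sigma$ that
are born in round $j$. Let $\sigma^-$ be the set of $\lambda \in \Lambda_{j-1}$ so that
$\sigma$ contains $\lambda$ or at least two of the slots $(j,\lambda,\alpha)$. Then
\begin{equation}
\label{eqn:back}
|\sigma^-| \leq |\sigma| - b/2 \qquad \text{and} \qquad
p_j(\sigma) \leq 2^b \, p_{j-1}(\sigma^-).
\end{equation}
The first inequality is immediate. For the second, the parts in $\sigma$ are
determined by the word $a$, by the partitions $(P_{\lambda,\alpha})_\alpha$ for
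$\lambda \in \sigma^-$, and by a single set $P_{\lambda,\alpha}$ with $\alpha \neq 0$
for each of at most $b$ other slots $\lambda$. Given the outcome of round $j-1$, these
are independent. Replace each of the single sets by an independent draw from
$\pi_\alpha$. By Lemma~\ref{lem:hide}, the probability of a correct guess drops by a
factor of at most $2^b$. The modified data can be generated from
$(R_\lambda)_{\lambda \in \sigma^-}$ alone, and a correct guess includes the target of
round $j-1$. This proves~\eqref{eqn:back}.

Let $\sigma_K$ have fewer than $K/2$ slots. Put $\sigma_{j-1} = \sigma_j^-$, and let
$b_j$ be the number of slots in $\sigma_j$ born in round $j$. By~\eqref{eqn:back},
$b_1 + \cdots + b_K \leq 2|\sigma_K| < K$. Let $j \geq 1$ be the least index with
$b_1 + \cdots + b_j < j$. Then for every $i \in [j]$,
$$b_i + \cdots + b_j \leq (j-1) - (i-1) = j-i .$$
In particular $b_j = 0$, so $\sigma_j \subseteq \Lambda_{j-1}$. A slot of $\sigma_j$
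born in round $i$ also belongs to $\sigma_i$, and is counted by $b_i$. Hence the names
$S = \{f_\lambda : \lambda \in \sigma_j\}$ drawn in round $j$ satisfy (b), and form a
key. This key is independent of $a$, and the parts $B(f_\lambda,a)$ for
$\lambda \in \sigma_j$ do not depend on the letter $a_S$. So $p_j(\sigma_j) \leq 1/q$,
and~\eqref{eqn:back} gives $p_K(\sigma_K) \leq 2^K/q$.
\end{proof}

\paragraph{Counting cells.}
As in~\cite{HS}, we show that one word accounts for almost all patterns.

\begin{proof}[Proof of item 3]
Let $\Pi_j$ be the largest number of cells formed by $n$ sets, each of which is a
union of at most $K$ parts of an outcome of round $j$. Different sets may use
different outcomes. Since $\Pi_0=1$, it suffices to prove
$$\Pi_j \leq \Pi_{j-1} + (nK)^{O(1)} 2^{n/2}.$$
Let $A_1,\ldots,A_n$ be such sets. For each $i$, fix random choices and slots that
produce $A_i$, and let $a^i$ be the word drawn in round $j$. If $z \neq a^i$, then
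whether $(h,z) \in A_i$ depends only on its candidate with respect to $a^i$, if any.

First fix a word $z$. The set $\{h : (h,z) \in A_i\}$ is a union of at most $K$ parts
of an outcome of round $j-1$, or the complement of such a union. This is clear for
$z=a^i$. For $z \neq a^i$, membership depends only on which of the sets $\bar f$ with
$f \in N(z,a^i)$ contains $h$, if any. So the elements with word $z$ have at most
$\Pi_{j-1}$ patterns.

Call $z$ {\em central} if on every key it agrees with $a^i$ for more than $n/2$ indices
$i$. At most one word is central. If $z$ is not central, then there is a key $S$ with
$z_S \neq a^i_S$, and hence $N(z,a^i) \subseteq S$, for at least $n/2$ indices $i$. On
these indices, the pattern of $(h,z)$ depends only on which $f \in S$ has
$h \in \bar f$, if any. So the elements with word $z$ have at most $K 2^{n/2}$
patterns.

Call $z$ a {\em median} if there are $i_1,i_2,i_3$ so that on every key $z$ agrees
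with at least two of $a^{i_1},a^{i_2},a^{i_3}$. There are at most $n^3$ medians, and
they include all the words $a^i$. Together they contribute at most
$\Pi_{j-1} + n^3 K 2^{n/2}$ patterns.

It remains to consider $(h,z)$ where $z$ is not a median. It has at most two distinct
candidates with respect to $a^1,\ldots,a^n$. Indeed, a key contains at most one of its
candidates, so three distinct candidates would make $z$ a median of the corresponding
words. The pattern of $(h,z)$ is thus determined by two pieces of data for each of at
most two candidates $f$.

The first is the set of indices for which $f$ is the candidate. If $i_0$ is one of
them, this set is $\{i : a^i \sim_f a^{i_0}\}$. Given $i_0$, it is the same for all
names $f$ outside the keys $N(a^i,a^{i_0})$ with $a^i \neq a^{i_0}$. These keys contain
fewer than $nK$ names, so there are at most $n^2K$ possibilities.

The second is the set of indices $i$ for which having candidate $f$ places an element
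in $A_i$. For each $i$, the names that do so form a union of at most $K$ sets
$\{\lambda\} \times P$ with $P \in \cP$. By Lemma~\ref{lem:hide}, these at most $nK$
sets split the names into at most $(nK+1)^8$ cells. So the words that are not medians
contribute $(nK)^{O(1)}$ patterns in total.
\end{proof}

\paragraph{Counting traces.}
This is where condition (b) is needed. Fix a nonempty $F \subseteq \Omega_K$ of size at
most $n$, and let $F_j$ be its projection to $\Omega_j$. The trace of a subset of
$\Omega_j$ now means its trace on $F_j$.

A {\em configuration} of round $j$ is a sequence $(A_1,\ldots,A_r)$ of parts, taken
from distinct slots of one outcome of round $j$, all of which meet $F_j$. Its trace is
the sequence of their traces. It has {\em budget} $\beta$ if $\beta \geq j$ and, for
every $i \in [j]$, at most $\beta-i+1$ of its slots are born in round $i$ or later. In
particular, $r \leq \beta$. By condition (b), if the sets named by a key of round $j$
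all meet $F_{j-1}$, then they form a configuration of round $j-1$ with budget $j-1$.

The following claim gives a discount for entries that are already known. The discount
is what allows us to pay for a part once, rather than in every round.

\begin{claim}
\label{clm:config}
There are $Q = (nK)^{O(1)}$ and $Q_0 = (nK)^{O(K)}$ so that the following holds for
all $0 \leq j \leq K$, $j \leq \beta \leq 2K$ and $0 \leq p \leq r \leq \beta$.
Prescribe subsets of $\Omega_j$ in $p$ of $r$ positions. Then the configurations of
round $j$ with length $r$, budget $\beta$ and these prescribed entries have at most
$$Q_0 \cdot Q^{\,j+2\beta-p}$$
different traces.
\end{claim}

Given the claim, item~4 follows. Write a member of $\cA$ as a union of at most $K$
parts, and discard those that miss $F$. What remains is a configuration of round $K$
with budget $2K$. So $\cA$ has at most $(K+1) Q_0 Q^{5K} = (nK)^{O(K)}$ traces on $F$.

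To prove the claim, we classify the words of round $j \geq 1$. Let $D$ be the set of
words that appear in elements of $F_j$. For a word $a$, let $E(a)$ be the set of
candidates of elements of $F_j$ with respect to $a$. Both sets have size at most $n$.
The {\em profile} of $a$ records, for each $(h,z) \in F_j$, whether $z=a$ and, if not,
what its candidate is, if any. By Lemma~\ref{lem:hide}:
\begin{itemize}
\item[$(\ast)$] Given the profile of the word $a$ drawn in round $j$, there are at most
$2+2n(n+1)^2$ possible traces for a part in a slot born in round $j$. If
$a \notin D$, the same bound holds for all parts.
\end{itemize}
Indeed, such a trace consists either of the elements with word other than $a$ and no
candidate, or of the elements whose candidate is in a set $\{\lambda\} \times P$ with
$P \in \cP$. At most $n$ slots $\lambda$ occur in $E(a)$.

Say that $a$ is {\em anchored} at $z \in D$ if $a \sim_f z$ for all $f \in E(a)$. Every
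$a \in D$ is anchored at itself. Words with no anchor can be counted directly.

\begin{claim}
\label{clm:anchor}
The words with no anchor have at most $(nK)^{O(K)}$ profiles.
\end{claim}

\begin{proof}
Let $a$ have no anchor, so $a \notin D$. Suppose first that $|E(a)| \geq 2K$, and
choose $2K$ elements of $F_j$ with distinct candidates. Each key contains fewer than
$K$ of these candidates, so on each key $a$ agrees with most of the $2K$ chosen words.
There are thus at most $n^{2K}$ such words $a$.

Now suppose that $|E(a)| < 2K$. We define two sets of names that depend only on $D$.
For all distinct $z,z' \in D$, fix a key on which they differ, and let $U_1$ be the
union of these keys. For all $z,z' \in D$ and $f' \in U_1$ with $z \not\sim_{f'} z'$,
fix a key that does not contain $f'$ on which they differ, and let $U_2$ be the union
of these keys. Then $|U_1| \leq n^2K$ and $|U_2| \leq n^4K^2$.

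We show that $E(a) \subseteq U_1 \cup U_2$. Let $f$ be the candidate of
$(h,z) \in F_j$. Since $z$ is not an anchor, some $(h',z') \in F_j$ has a candidate
$f'$ with $a \not\sim_{f'} z$. As $a \sim_{f'} z'$, we get $z \not\sim_{f'} z'$. Every
key on which $z$ and $z'$ differ contains $f$ or $f'$, because on all other keys both
words agree with $a$. So either $f \in U_1$, or $f' \in U_1$ and then $f \in U_2$.

For each $f \in E(a)$, choose $z \in D$ with $z \sim_f a$. By~\eqref{eqn:cand}, the
elements of $F_j$ with candidate $f$ are those in $B(f,a) = B(f,z)$. The profile is
therefore determined by fewer than $2K$ pairs $(f,z) \in (U_1 \cup U_2) \times D$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:config}]
We use induction on $j$. For $j=0$ only the empty configuration exists. Let $j \geq 1$.
For each configuration, fix random choices that produce it, and let $a$ be the word
drawn in round $j$. By Claim~\ref{clm:anchor} and $(\ast)$, the configurations in which
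$a$ has no anchor have $(nK)^{O(K)}$ traces, since $r \leq 2K$. Let $Q_0$ be this
bound.

Consider a configuration in which $a$ is anchored at $z$, where we take $z=a$ if
$a \in D$. Call an entry {\em young} if its slot is born in round $j$, and {\em old}
otherwise. Let $b$ be the number of young entries, so $b \leq \beta-j+1$. The old
entries are, in order, $B(f_1,a),\ldots,B(f_{r-b},a)$, where the $f_l$ are the names
drawn for their slots. We define a list $f_1,\ldots,f_{r'}$ in two cases.

If $a \in D$, let $r' = r-b$. The sets $\bar f_l$ are the parts that these slots held
in round $j-1$, and they meet $F_{j-1}$. Since $b$ slots born in round $j$ were
removed, they form a configuration with budget $\beta-b$. By $(\ast)$, given $z$ the
trace of each young entry has $(nK)^{O(1)}$ possibilities.

If $a \notin D$, then $f_1,\ldots,f_{r-b} \in E(a)$, by~\eqref{eqn:cand} and because
the old entries meet $F_j$. Extend these names to a list $f_1,\ldots,f_{r'}$ of all of
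$E(a)$. Since $z$ is an anchor, $E(a) \subseteq N(z,a)$, so $E(a)$ is a key. The sets
$\bar f_l$ meet $F_{j-1}$, and thus form a configuration with budget $j-1$, and hence
also with budget $\beta-b$. The elements of $F_j$ with candidate $f_l$ are those in
$B(f_l,a) = B(f_l,z)$, and the names $f_l$ have distinct slots. So the trace of a young
entry is either the trace of one of these boxes, or the set of elements of $F_j$ in
none of them.

In both cases, we have shown:
\begin{enumerate}[(i)]
\item $(\bar f_1,\ldots,\bar f_{r'})$ is a configuration of round $j-1$ with budget
$\beta-b$.
\item The old entries are $B(f_1,z),\ldots,B(f_{r-b},z)$.
\item Given $z$, the case, and the traces of $B(f_1,z),\ldots,B(f_{r'},z)$, the trace
of each young entry is one of $(nK)^{O(1)}$ listed options.
\end{enumerate}

We now explain how to recover the traces of the boxes. Call $l \in [r']$
{\em inherited} if it corresponds to a prescribed old entry. Then $B(f_l,z)$ is known,
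and so is its projection $\bar f_l$. At least $p-b$ indices are inherited. Call $l$
{\em exposed} if it is not inherited and $f_l \in E(z)$. Given $z$, there are at most
$n$ possibilities for such a name, and the name determines both $B(f_l,z)$ and
$\bar f_l$. Let $x$ be the number of exposed indices. For every remaining $l$ we have
$f_l \notin E(z)$, so by~\eqref{eqn:cand},
$$B(f_l,z) \cap F_j = (\bar f_l \times \{z\}) \cap F_j .$$
This set is determined by $z$ and the trace of $\bar f_l$.

Make a record of $z$, the case, the number $r'$, the positions of the young entries
with their options in (iii), and the exposed indices with their names. For given $b$
and $x$, there are at most $Q_1^{1+b+x}$ records, for some $Q_1 = (nK)^{O(1)}$. The
record and the trace of the configuration in (i) determine the trace of the original
configuration. Moreover, the record and the prescribed entries fix at least $p-b+x$
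entries of the configuration in (i). By induction, the number of its traces for a
given record is at most
$$Q_0 \cdot Q^{\,(j-1)+2(\beta-b)-(p-b+x)} = Q_0 \cdot Q^{\,j+2\beta-p} \cdot Q^{-(1+b+x)} .$$
Let $Q = 4Q_1$. As $j+2\beta-p \geq 1$, the total number of traces is at most
$$Q_0 + Q_0 \, Q^{\,j+2\beta-p} \sum_{b,x \geq 0} 4^{-(1+b+x)}
\leq \Big(\frac14 + \frac49\Big) Q_0 \, Q^{\,j+2\beta-p} .$$
This completes the induction.
\end{proof}

\section{Concluding remarks and questions}

We have determined, up to factors of $\log d^*$, how many voters are needed when each
of them reads $O(d)$ examples, and how many examples they read in total. The answers
are the bounds $d^*$ and $d d^*$ of~\cite{MY}. The infinite domain serves only to
handle all amounts of side information at once; for a given bound on $|I|$, one finite
class $C_q$ suffices. Floyd and Warmuth's question~\cite{FW} on compression of size
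$O(d)$ is not settled here. Theorem~\ref{thm:few} shows that a positive answer by a
vote of concepts from the class has to describe nearly $d^*$ voters with $O(d)$
shared examples.

\paragraph{The rest of the tradeoff.}
Theorem~\ref{thm:MY} nearly attains our lower bound when $s$ is of order $d$. Is the
bound nearly attained for every $s$? The extreme case asks whether every class has a
proper compression scheme of size $d d^*$, up to logarithmic factors. This would be a
sharp form of Chernikov's theorem~\cite{Chernikov}. We also do not know whether the
logarithms in Theorem~\ref{thm:few} can be removed. One comes from the VC dimension of
a block, and the other from the count in Claim~\ref{clm:config}.

\paragraph{Voters of varying size.}
A scheme may use many small voters on some samples and a few large voters on others.
Suppose only that every sample has a vote with $\sum_t |Z_t| \leq k$. Applying
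Theorem~\ref{thm:tradeoff} with $s = k+d$ gives
$$k = \Omega\big(d \sqrt{d^*} / \log^{3/2} d^*\big),$$
and this also holds when $k+d$ exceeds the range of the theorem. So a polynomial
dependence on the dual VC dimension is unavoidable whenever each voter pays for its
own examples. Is the correct power of $d^*$ in this setting $1/2$, or $1$, or in
between?

\end{document}
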